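# THE COST OF A SECOND OBJECTIVE FOR DESCENT ALGORITHMS IN ABSTRACT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gärtner's *Abstract Optimization Problems*, the subsets of an $n$-element set are totally ordered, and an oracle, given $F\subseteq G$, supplies a subset of $G$ smaller than $F$ if there is one. The minimum can be found with $e^{(2+o(1))\sqrt n}$ expected queries. We determine how far this bound can be lowered or extended by *descent algorithms*, i.e. randomized algorithms that choose $G$ freely but always continue from the last set received. If the total order is replaced by Pareto dominance for two objectives, every descent algorithm needs

$$e^{\Omega(\sqrt{n\log n})}$$

expected queries in the worst case to reach a minimal set. A new descent algorithm matches this, up to the constant in the exponent, on every partial order. For total orders the complexity of descent is $e^{\Theta(\sqrt n)}$. Thus a subexponential bound does not require a total order, but among descent algorithms Gärtner's bound does.

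**Key words.** abstract optimization problem, Pareto optimality, partial order, descent algorithm, randomized lower bound

**AMS subject classifications.** 68Q17, 68Q25, 68W20, 90C27, 90C29

## 1. Introduction.

**Two questions about a subexponential bound.** An Abstract Optimization Problem (AOP) consists of a total order on the subsets of an $n$-element set $H$ and an improvement oracle. Gärtner [7] showed that the minimum can be found with $e^{(2+o(1))\sqrt n}$ expected queries, while deterministic algorithms need $2^n-1$. One may try to improve this theorem by lowering its exponent, or by weakening its only structural hypothesis, the total order.

The second question arises as soon as there are two objectives and an improvement has to be better in both. The oracle then returns a dominating subset of $G$ or certifies Pareto optimality within $G$. Adding up the objectives does not lead back to an AOP, since this oracle cannot certify optimality for the sum. The analysis in [7] does not apply either. It sorts the optima of the subproblems $G-\{e\}$, and these are now neither unique nor comparable.

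We answer both questions for *descent algorithms*. Such an algorithm holds an estimate $F$, submits it with any $G\supseteq F$, and takes the answer as its next estimate. Its time, memory and randomness are unlimited. The algorithm of [7] sometimes returns to an earlier estimate, but a small change removes this feature and preserves the bound. The optimal worst-case expected numbers of queries are as follows.

| Order on the subsets | Complexity of descent |
|---|---|
| total order | $\exp\Theta(\sqrt n)$ |
| Pareto dominance, two objectives | $\exp\Theta(\sqrt{n\log n})$ |
| arbitrary partial order | $\exp\Theta(\sqrt{n\log n})$ |

The last two rows are the main result. The second objective costs a factor $\sqrt{\log n}$ in the exponent, and all further objectives together cost only another constant factor there.

We also identify the source of the logarithm. Suppose there are up to $M$ partially ordered solutions, $2^n\le M\le 2^{2^n}$, each using a subset of $H$, and comparable solutions use different subsets. Then the complexity of descent is $\exp\Theta(\sqrt{n\log\log M})$.

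These lower bounds concern descent algorithms in the oracle model. They do not cover algorithms that backtrack or jump, and we do not claim that the hard instances are geometric.

After a survey of related work, Section 2 fixes the terminology and Section 3 states the results. Section 4 contains the proofs, lower bounds first, and Section 5 discusses the assumptions.

**Upper bounds.** Subexponential pivoting goes back to Kalai [10] and to Matoušek, Sharir & Welzl [13]. Hansen & Zwick improved the bounds for linear programming [8] and recently for acyclic unique sink orientations of cubes [9]. These analyses all use a total order on the solutions. Finding minimal elements of a poset has been studied with comparison queries [4, 5], where the cost is at least linear in the size of the poset. We know of no earlier subexponential bound for partial orders with an improvement oracle.

Our algorithm finds removable elements by the method of Kalai, in the form given to it in [7]. Its analysis replaces sorting by the counting argument known in learning theory as Occam's razor [3].

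**Lower bounds.** The problem of proving a randomized lower bound was posed in [7]. Matoušek [12] proved a bound of $e^{\Omega(\sqrt n)}$ for the algorithm of [13] on abstract instances. Further bounds for individual randomized rules are due to Matoušek & Szabó [14] and, on actual linear programs, to Friedmann, Hansen & Zwick [6]. As in [6], our instances make the algorithm run through a counter, but here one distribution has to work against every descent rule.

For unrestricted algorithms, the best published bound we know of is the $n^{\Omega(\log n)}$ of Baligács, Disser & Mosis [2] for acyclic unique sink orientations, which can be encoded as AOPs on $2n$ elements. Aldous' exponential bound for local search on the cube [1] concerns an oracle that does not certify optimality in subproblems.

## 2. Basics and Terminology.

Throughout, $|H|=n$ and $\log$ denotes the binary logarithm.

**Problems and algorithms.** Let $\prec$ be a strict partial order on $2^H$. A set $F\subseteq G$ is *minimal in* $G$ if no $F'\subseteq G$ satisfies $F'\prec F$.

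DEFINITION 2.1. *A* partial AOP *is a triple $(H,\prec,\Phi)$, where the map $\Phi$ is defined on all pairs $F\subseteq G\subseteq H$. If $F$ is minimal in $G$, then $\Phi(F,G)=F$. Otherwise $\Phi(F,G)$ is a subset of $G$ with $\Phi(F,G)\prec F$. The task is to find a set that is minimal in $H$.*

*The problem is an* AOP *if $\prec$ is total, and a* bicriteria AOP *if $\prec$ is the intersection of two total orders.*

DEFINITION 2.2. *A* descent algorithm *chooses an initial estimate $F\subseteq H$. In each step it chooses $G\supseteq F$ and sets $F\leftarrow\Phi(F,G)$. Its choices may depend on all previous answers and on coin flips. It* solves *the problem if it always stops with an estimate that is minimal in $H$.*

**Storing information in a set.** Our adversary will record the state of a counter in the set it returns, although the algorithm controls which elements are available. The following lemma makes this possible. It is a version of coding for memories with defective cells, due to Kuznetsov & Tsybakov [11]. Put $q:=\lfloor n/4\rfloor$.

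LEMMA 2.3. *If $1\le N\le 2^q/(2n)$, there is a coloring $\chi$ of $2^H$ with $N$ colors and the following property. Whenever $X\subseteq G\subseteq H$, $|X|\le q$ and $|G|>n/2$, every color occurs on a set $F$ with $X\subseteq F\subseteq G$ and $|F|\le n/2$.*

*Proof.* Color the sets independently and uniformly. An interval $\{F\mid X\subseteq F\subseteq Y\}$ with $|Y-X|=q$ misses a given color with probability at most $e^{-2^q/N}\le e^{-2n}$. There are at most $3^n$ intervals, and $3^nNe^{-2n}<1$. So in some coloring all these intervals contain all colors. Given $X$ and $G$, choose $Y$ with $X\subseteq Y\subseteq G$ and $|Y-X|=q$. Then $|Y|\le n/2$. □

## 3. The Complexity of Descent.

We state the results here and prove them in the next section.

THEOREM 3.1. **(Lower bound for two objectives)** *For every descent algorithm there is a bicriteria AOP on which, with probability at least $1/2$, its estimate is not minimal in $H$ after*

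$$2^{(1-o(1))\sqrt{(n\log n)/60}}$$

*queries. The $o(1)$ term depends only on $n$.*

THEOREM 3.2. **(Upper bound for partial orders)** *There is a descent algorithm that solves every partial AOP, from any initial estimate, with an expected number of at most*

$$2^{22\sqrt{n\lceil\log(n+1)\rceil}}$$

*queries.*

For comparison, we determine the complexity for one objective. The upper bound in the next theorem is a minor variant of the one in [7].

THEOREM 3.3. **(Total orders)** *For large $n$ and every descent algorithm there is an AOP on which, with probability at least $1/2$, the minimum is not reached within $2^{\sqrt{n/160}-3}$ queries. Some descent algorithm solves every AOP with at most $e^{2\sqrt n+O(\sqrt[4]n\ln n)}$ expected queries.*

With several objectives, one set of resources may support many incomparable solutions. Define a *problem with $M$ solutions* to be a poset with at most $M$ elements, each having a *support* in $2^H$, such that distinct comparable solutions have distinct supports. A query consists of a solution and a superset $G$ of its support. The oracle returns a smaller solution supported in $G$ if there is one, and the queried solution otherwise. A descent algorithm is given $H$, $M$ and an initial solution.

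THEOREM 3.4. **(Dependence on the number of solutions)** *For large $n$, uniformly in $2^n\le M\le 2^{2^n}$, the optimal worst-case expected number of queries of a descent algorithm for problems with $M$ solutions is $\exp\Theta(\sqrt{n\log\log M})$. The lower bound holds already for intersections of two total orders.*

## 4. Bounds for Descent Algorithms.

### 4.1. The Lower Bounds.

The hard instances simulate a counter. To advance a digit, the algorithm must submit a set $G$ that contains a hidden random *key*. Low digits have many more keys than high ones, so the first key found usually belongs to the lowest digit that can advance. A descent algorithm has to accept this small step.

We build two counters and analyze them together. In the totally ordered one, a digit that has advanced $j$ times keeps $j$ keys in the estimate. In the other it keeps only the latest key. This saving permits a base polynomial in $n$ and yields the factor $\sqrt{\log n}$.

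**Two counters.** Fix integers $\beta\ge2$ and $h\ge1$, and let

$$b:=2^\beta,\qquad a:=5\beta h .$$

A *word* is a possibly empty sequence of distinct letters from $\{1,\dots,b\}$. It is *full* if it has length $b$. The *flexible counter* admits all words, and the *rigid counter* admits only the words $12\cdots j$, $0\le j\le b$.

A *state* is a tuple $s=(\pi_h,\dots,\pi_1)$ of admitted words, called its *digits*. In the initial state $s_0$ all digits are empty. The *depth* of $s$ is the least $i$ for which $\pi_i$ is not full. If all digits are full, $s$ is *final* and has depth $h+1$. For distinct states we write $s'\prec s$ if, at the highest position $i$ where they differ, $\pi_i$ is a proper prefix of $\pi_i'$.

A *lock of level* $i$ is a tuple of the form

$$\ell_i(s,z):=(|\pi_h|,\dots,|\pi_{i+1}|;\,z),\qquad z\in\{1,\dots,b\}.$$

There are $(b+1)^h-1\le b^{2h}$ locks in all. The lock $\ell=\ell_i(s,z)$ is *pending* in $s$ if $\pi_iz$ is an admitted word. A *move* through a pending lock $\ell$ leads to the state $s^\ell$ in which $z$ has been appended to $\pi_i$ and all lower digits have been emptied. The level of the move is the level of $\ell$.

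Each state has a set $R(s)$ of *required* locks:

- In the rigid counter, $R(s)$ consists of all $\ell_i(s,z)$ such that $z$ occurs in $\pi_i$. Thus $|R(s)|\le bh$.
- In the flexible counter, $R(s)$ consists of all $\ell_i(s,z)$ such that $z$ is the last letter of $\pi_i$. Thus $|R(s)|\le h$.

LEMMA 4.1. *Both counters have the following properties.*

*(i) If $\ell$ is pending in $s$, then $s^\ell\prec s$ and $R(s^\ell)\subseteq R(s)\cup\{\ell\}$.*

*(ii) If $s'\prec s$, then $R(s')$ contains a lock that is pending in $s$.*

*(iii) In a sequence of moves, a lock that has been passed is never pending again.*

*(iv) Suppose that after a sequence of moves $\ell$ and $\ell'$ are pending, and $\ell'$ has higher level than $\ell$. Then $\ell'$ was pending at every earlier time at which $\ell$ was pending.*

*Moreover, $\prec$ is total for the rigid counter, and is the intersection of two total orders for the flexible counter.*

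*Proof.* Part (i) follows from the definitions. For (ii), let $i$ be the highest position where $s$ and $s'$ differ, so that $\ell_i(s,z)=\ell_i(s',z)$ for all $z$. In the rigid counter take $z=|\pi_i|+1$. In the flexible counter take the last letter of $\pi'_i$, which does not occur in $\pi_i$.

The vector $(|\pi_h|,\dots,|\pi_{i+1}|)$ increases lexicographically with each move of level above $i$, and other moves leave it unchanged. So if a lock $\ell$ of level $i$ is pending at two times, no move of higher level lies between them. The digits above position $i$ then agree at the two times, which gives (iv). Digit $i$ has only been extended in between, and it does not contain the letter of $\ell$ at the later time. This gives (iii).

The rigid order is clearly total. For the flexible counter, take the dictionary orders on words for the alphabets $1<\dots<b$ and $b<\dots<1$, and reverse both. A proper extension of a word is smaller in both resulting orders. Two words of which neither is a prefix of the other are ranked oppositely. Comparing states at their highest differing digit yields the two total orders. □

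**The random instance.** Assume that the parameters satisfy

$$a\cdot\max_s|R(s)|\le q,\qquad \#\{\text{states}\}\le 2^q/(2n). \tag{1}$$

In particular $n\ge 40$. Fix a coloring $\chi$ from Lemma 2.3 whose colors are the states, named so that $\chi(\emptyset)=s_0$. Also fix enumerations of the subsets of $H$, of the tuples in $H^a$, and of the locks.

The only random ingredient is the following. Independently for each lock $\ell$ and each $A\in H^a$, declare $A$ to be a *key* of $\ell$ with probability

$$\rho_i:=b^{4h-2i}/n^a,$$

where $i$ is the level of $\ell$. Since $2^a=b^{5h}$, this number is less than 1. A set $G$ *holds* the key $A$ if $A\in G^a$.

Call $F$ *valid* if $|F|\le n/2$ and $F$ holds a key of every lock in $R(\chi(F))$. The empty set is valid. We order $2^H$ by three rules:

- Valid sets of different colors compare as their colors do.
- Every valid set is smaller than every invalid set.
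- Two valid sets of equal color, or two invalid sets, compare as in the fixed enumeration, the earlier set being smaller.

For the rigid counter this is a total order. For the flexible counter it is the intersection of the two total orders obtained by applying these rules to the two orders of Lemma 4.1.

Let $\mathrm{first}(s,G)$ be the first valid subset of $G$ with color $s$. For invalid $F$ put $\Phi(F,G):=\emptyset$. For valid $F$ of color $s$ there are three cases.

**(a)** If $G$ holds no key of a lock pending in $s$, the answer is $\mathrm{first}(s,G)$. By Lemma 4.1(ii), $G$ has no valid subset of smaller color. So this answer is correct, whether or not it equals $F$.

**(b)** If $G$ holds such a key and $|G|>n/2$, let $A$ be the first one, and let $\ell$ be the first pending lock of which $A$ is a key. The answer is $\mathrm{first}(s^\ell,G)$. To see that this set exists, note that by Lemma 4.1(i), $G$ holds a key of every lock in $R(s^\ell)$. Choose one for each of these locks. By (1) their entries form a set $X$ with $|X|\le q$, and Lemma 2.3 applies.

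**(c)** If $G$ holds such a key and $|G|\le n/2$, we fix any correct answer.

If every lock has a key, case (b) with $G=H$ shows that every minimal set is valid and has a final color.

PROPOSITION 4.2. *Assume (1), and let $t:=\frac14(b/2)^h$. For every descent algorithm there is a choice of keys for which it reaches a set minimal in $H$ within $t$ queries with probability at most $1/2$.*

By averaging [15], it suffices to prove this probability bound for a deterministic algorithm and random keys. We do so in three steps.

**Revealing the keys gradually.** We run the algorithm for at most $t$ queries against a simulated oracle. To *inspect* a pair $(\ell,A)$ means to look up whether $A$ is a key of $\ell$. The simulation keeps a state $s$, initially $s_0$.

It regards the initial estimate as valid only if that set has color $s_0$ and at most $n/2$ elements. Otherwise it answers the first query with $\emptyset$. Every other query $(F,G)$ is treated as follows.

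1. If $|G|>n/2$, go through the tuples $A\in G^a$ in order. To *test* $A$, inspect $(\ell,A)$ for all locks $\ell$ pending in $s$. Stop at the first test that finds a key.
2. If a key was found, let $\ell$ be the first pending lock to which it belongs. Move to $s\leftarrow s^\ell$, and inspect all pairs $(\ell,A')$, $A'\in H^a$. If the key belonged to more than one of the pending locks, end the simulation here.
3. Answer with $\mathrm{first}(s,G)$.

By Lemma 4.1(i), all locks in $R(s)$ have been passed, so the answer is determined by inspected pairs. The whole history is therefore a function of the inspected pairs. Given the history, the remaining pairs are independent and have their original probabilities.

By Lemma 4.1(iii) and the stopping rule, the following holds before every query and every test:

$$\text{no inspected pair }(\ell,A)\text{ with }\ell\text{ pending has turned out to be a key.} \tag{2}$$

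**Counting the moves.** For $1\le i\le h$, let $x_i$ be the expected number of moves made from states of depth $i$, and let $y_i$ be the expected number of moves of level $i$. Let $x_{h+1}$ be the probability that the simulation reaches a final state.

LEMMA 4.3. $x_{h+1}\le 1/4$.

*Proof.* In a state of depth $j+1$, digit $j$ is full. This digit is empty initially and after every move from such a state, and it grows only by moves of level $j$. So each visit to a state of depth $j+1$ needs $b$ new moves of level $j$, and

$$x_{j+1}\le y_j/b\qquad(1\le j\le h). \tag{3}$$

Now condition on the history before a test of a tuple $A$ in a state of depth $i$. Let $p$ be the probability that this test causes a move, and let $p_j$ be the probability that it causes a move of level $j$. For $j<i$ we have $p_j=0$. We claim that

$$p_j\le b^{1-2(j-i)}\,p\qquad(j>i).$$

Suppose $p_j>0$. By (2), some pending lock $\ell'$ of level $j$ has $(\ell',A)$ uninspected. Since digit $i$ is not full, there is also a pending lock $\ell$ of level $i$. It has not been passed, so $(\ell,A)$ could only have been inspected in an earlier test. By Lemma 4.1(iv), that test would have inspected $(\ell',A)$ too. Hence $(\ell,A)$ is uninspected and $p\ge\rho_i$. On the other hand, at most $b$ locks of level $j$ are pending, so (2) gives $p_j\le b\rho_j$. The claim follows.

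Summing over all tests and taking expectations, we get

$$y_j\le x_j+\sum_{i<j}b^{1-2(j-i)}x_i. \tag{4}$$

We show by induction that $x_j\le t(2/b)^{j-1}$. This holds for $j=1$ because a query causes at most one move. By (3) and (4),

$$x_{j+1}\le t\Big(\frac2b\Big)^{j-1}\Big(\frac1b+\sum_{u\ge1}\frac1{(2b)^u}\Big)\le t\Big(\frac2b\Big)^{j}.$$

For $j=h$ the right side is $1/4$. □

**Comparison with the true oracle.** Three events have to be excluded.

The first is that the simulation misjudges the initial estimate, or that one of its queries falls under case (c). The initial estimate can be misjudged only if it has at most $n/2$ elements, has a color $s\ne s_0$, and holds a key of a fixed lock in $R(s)\neq\emptyset$. This has probability at most $\rho_1(n/2)^a$. By (2), a query falls under (c) with conditional probability at most $bh\rho_1(n/2)^a$. Since $t+1\le(b/2)^h$, the first event has probability at most

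$$(b/2)^h\cdot bh\cdot b^{4h-2}\,2^{-a}=\frac{h}{2^hb}\le\frac18 .$$

The second is that some tuple is a key of two different locks. As $n^a\ge 8^a=b^{15h}$, its probability is at most

$$n^a\,b^{4h}\rho_1^2\le b^{12h}/n^a\le 1/64 .$$

The third is that some lock has no key. Every lock has at least $b^{2h}\ge16$ keys in expectation, so this has probability at most $b^{2h}e^{-b^{2h}}<1/64$.

Outside these events the simulation agrees with the true run, and a minimal estimate is possible only in a final state. The algorithm therefore succeeds with probability at most $\frac14+\frac18+\frac1{32}<\frac12$. This proves Proposition 4.2. □

**Choosing the parameters.** For Theorem 3.1, take the flexible counter with

$$\beta=\Big\lfloor\tfrac13\log n\Big\rfloor,\qquad h=\Big\lfloor\sqrt{n/(20\beta)}\Big\rfloor .$$

Then $ah=5\beta h^2\le q$. The number of states is at most $(b+1)^{bh}=2^{O(n^{5/6}\log n)}$, so (1) holds for large $n$. Finally,

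$$\log t=(\beta-1)h-2=(1-o(1))\sqrt{(n\log n)/60}.$$

This proves Theorem 3.1.

For the lower bound in Theorem 3.3, take the rigid counter with $\beta=2$ and $h=\lfloor\sqrt{n/160}\rfloor$. Then $abh=40h^2\le q$ and there are $5^h$ states. So (1) holds for large $n$, and $t=2^{h-2}\ge 2^{\sqrt{n/160}-3}$.

### 4.2. The Upper Bounds.

We first describe how to choose a random removable element without backtracking. We then give the algorithm for partial orders and its analysis, and finally return to total orders.

The estimate $F$ is a global variable, changed only by oracle queries. The main procedure DESCEND$(E,G)$ has the following specification, modeled on [7]:

> It is called with $E\subseteq F\subseteq G$ and keeps $F$ inside $G$. When it returns, either $E\not\subseteq F$ or $F$ is minimal in $G$.

The *size* of the call is $|G-E|$. The problem is solved by DESCEND$(\emptyset,H)$.

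**Choosing an element.** The algorithm of [7] collects $r$ elements, each missing from some estimate, draws one of them, and goes back to the corresponding estimate. We draw a position in the list first, and stop collecting when that position is filled. Let $E\subseteq F\subseteq G$ and $1\le r\le|G-E|$. Elements that enter the list together are taken in a fixed order.

```
PICK(E, G, r)
1  choose i ∈ {1,…,r} uniformly at random
2  D ← list of the elements of G − F
3  while |D| < i
4      do DESCEND(G − D, G)
5         if E ⊈ F or G − D ⊆ F then return nil
6         append the elements of (G − D) − F to D
7  return the i-th element of D
```

LEMMA 4.4. *Suppose that calls of size less than $r$ meet the specification.*

*(i) PICK makes at most one call of each size $0,\dots,r-1$, and no others.*

*(ii) If it returns an element $e$, then $e\in G-E$ and $E\subseteq F\subseteq G-\{e\}$. If it returns nil, then $E\not\subseteq F$ or $F$ is minimal in $G$.*

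*(iii) Once the coin flips used inside line 4 are fixed, there is a list of at most $r$ elements such that each is returned with probability $1/r$, and nil is returned otherwise.*

*Proof.* Whenever line 3 is reached, $E\subseteq G-D\subseteq F$. The call in line 4 has size $|D|<r$, and line 6 lengthens $D$. This gives (i). The element returned in line 7 belongs to the last group that entered the list, so it is missing from the current estimate. Together with the specification, this gives (ii).

For (iii), consider the run with $i=r$, and keep the first $r$ entries of its final list, or all entries if there are fewer. With the same coin flips, the run for any other $i$ is an initial part of this run. It returns the $i$-th entry if there is one, and nil otherwise. □

**The algorithm for partial orders.** Let $L:=\lceil\log(n+1)\rceil$. A round removes up to $k$ random elements from $G$ and solves the remaining subproblem. Afterwards all removed elements are admitted again at once.

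```
ROUND(E, G, k)
1  S ← ∅
2  while |S| < k
3      do e ← PICK(E, G − S, |G − E| − |S| − k)
4         if e = nil then return
5         S ← S ∪ {e}
6  DESCEND(E, G − S)
```

```
DESCEND(E, G)
1  m ← |G − E|;  k ← ⌈√(mL)⌉
2  loop if m > 25L then ROUND(E, G, k)
3       if E ⊈ F then return
4       F' ← F;  F ← Φ(F, G)
5       if F = F' or E ⊈ F then return
```

For $m>25L$ we have

$$k\le m/4,\qquad k\le\tfrac65\sqrt{mL}. \tag{5}$$

Hence the third argument of PICK is positive. A round makes at most $km+1$ calls to DESCEND, each of size at most $m-k$. Every pass through the loop that does not end the call strictly improves $F$. Termination and the specification follow by induction on the size.

Call the last value of $S$ the *outcome* of the round. When the round ends, $F\subseteq G-S$, and either $E\not\subseteq F$ or $F$ is minimal in $G-S$.

**The analysis.** Fix a call of size $m>25L$. Give every $S\subseteq G-E$ with $|S|\le k$ the weight

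$$\mu(S):=\binom m{|S|}^{-1}.$$

The total weight is $k+1$. Put $C:=2^{5L}$.

LEMMA 4.5. *Given any history before a round, its outcome is $S$ with probability at most $C\mu(S)$.*

*Proof.* Let $j=|S|$. The elements of $S$ can be chosen in $j!$ orders. By Lemma 4.4(iii), the probability is at most

$$\frac{j!}{\prod_{u<j}(m-k-u)}=\mu(S)\prod_{u<j}\Big(1+\frac k{m-k-u}\Big),$$

where $u$ starts at 0. By (5), the last product is at most $e^{2k^2/m}\le e^{3L}\le C$. □

Progress is measured by the sets that can still be avoided. Define

$$\mathcal D(F):=\{S\subseteq G-E \mid |S|\le k,\ \text{some }F''\preceq F\text{ satisfies }F''\subseteq G-S\}.$$

This extends the *domain* of [7] from elements to sets. By transitivity, $\mathcal D(F)$ can only shrink as the estimate improves.

Consider a pass that does not end the call, and let $S$ be the outcome of its round. The set $F'$ in line 4 shows that $S$ belonged to $\mathcal D(F)$ when the pass began. Since $F'$ is minimal in $G-S$ and the new estimate is smaller than $F'$, the set $S$ no longer belongs to $\mathcal D(F)$ when the pass ends.

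A single pass might remove very little weight. This is unlikely to happen many times in a row, because there are only $2^n$ estimates at which the passes can end.

LEMMA 4.6. *The expected number of passes is at most $4C(k+1)(n+1)$.*

*Proof.* Group the passes into blocks of $w:=n+1$. Call a block *good* if the call ends during it, or if it reduces $\mu(\mathcal D(F))$ by more than $1/(2C)$.

Condition on the history before a block, and let $F_0$ be the estimate at that time. If the block is not good, its last estimate $F_1$ satisfies

$$\mu\big(\mathcal D(F_0)-\mathcal D(F_1)\big)\le\frac1{2C}, \tag{6}$$

and all $w$ outcomes lie in $\mathcal D(F_0)-\mathcal D(F_1)$.

Fix any set $F_1$ satisfying (6). By Lemma 4.5, each successive outcome lies in this difference with conditional probability at most $1/2$. So the probability that $w$ rounds take place and all their outcomes lie there is at most $2^{-w}$. A union bound over the at most $2^n$ choices of $F_1$ shows that the block is good with probability at least $1/2$.

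Fewer than $2C(k+1)$ blocks can reduce the weight by more than $1/(2C)$, and only one block ends the call. So there are at most $2C(k+1)$ good blocks. The expected number of blocks is at most twice this number. □

**Solving the recurrence.** Let $T(m)$ be the worst-case expected number of queries in a call of size at most $m$. We show by induction that

$$T(m)\le 2^{22\sqrt{mL}}.$$

In a call of size $m\le25L$, the queried estimates are distinct sets between $E$ and $G$. There are at most $2^m\le2^{5\sqrt{mL}}$ of them.

For $m>25L$, Lemma 4.6 bounds the expected number of passes by $2^{7L+2}$. Given the history before it, a pass costs at most $(km+1)T(m-k)+1\le2^{2L}T(m-k)$ expected queries. The call therefore costs at most $2^{11L}T(m-k)$. Since

$$\sqrt{m-k}\le\sqrt m-\frac k{2\sqrt m}\le\sqrt m-\frac{\sqrt L}2,$$

this is at most $2^{22\sqrt{mL}}$. Theorem 3.2 follows. □

**Total orders.** It remains to check that PICK turns the algorithm of [7] into a descent algorithm with the same bound. Fix $0<c<1$, and let line 4 of PICK call the following procedure.

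```
TOTAL(E, G)
1  if E = G then F ← Φ(F, G); return
2  e ← PICK(E, G, ⌈c|G − E|⌉)
3  if e = nil then return
4  TOTAL(E, G − {e})
5  if E ⊈ F then return
6  F' ← F;  F ← Φ(F, G)
7  if F = F' or E ⊈ F then return
8  TOTAL(E ∪ {e}, G)
```

Write $\mathrm{opt}(G)$ for the minimum among the subsets of $G$. In line 8 we have $F\prec\mathrm{opt}(G-\{e\})$, so $e$ stays in the estimate for the rest of the call. Hence TOTAL meets the specification.

Let the *dimension* of a call be the number of $e\in G-E$ with $\mathrm{opt}(G-\{e\})\preceq F$. For $d\le m$, let $T(m,d)$ be the worst-case expected cost for size $m$ and dimension at most $d$. Then $T(0,0)=1$.

For $m>0$ put $r=\lceil cm\rceil$. All elements of the list in Lemma 4.4(iii) count towards the dimension. Sort them by decreasing $\mathrm{opt}(G-\{e\})$. If the $j$-th is chosen, none of the first $j$ counts in line 8. Therefore

$$T(m,d)\le\sum_{i=0}^{r-1}T(i,\min(i,d))+\Big[T(m-1,d-1)+1+\frac1r\sum_{j=1}^{\min(r,d)}T(m-1,d-j)\Big],$$

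where the bracket is omitted for $d=0$. As in [7], define $f(0)=g(0)=1$ and

$$f(d)=f(d-1)+\frac1{\lceil cd\rceil}\sum_{j=1}^{\lceil cd\rceil}f(d-j),\qquad g(m)=g(m-1)+\sum_{i=0}^{\lceil cm\rceil-1}g(i).$$

We claim that $T(m,d)\le f(d)g(m)$, and use induction on $m$. The case $d=0$ is immediate. For $d\ge1$ we have $f(d)\ge2$, and the term with $i=0$ equals 1. So the first sum is at most $f(d)(g(m)-g(m-1))-1$.

The sequence $f(d-1),\dots,f(0),0,0,\dots$ is nonincreasing. The mean of its first $r$ terms is therefore at most the mean of its first $\lceil cd\rceil\le r$ terms. This bounds the bracket by $f(d)g(m-1)+1$ and proves the claim.

By [7, Lemma 4.10 and the computation following it], the choice $1/c=1+n^{-1/4}\ln n$ gives $f(n)g(n)\le e^{2\sqrt n+O(\sqrt[4]n\ln n)}$. This completes the proof of Theorem 3.3. □

### 4.3. Several Solutions with the Same Support.

Both halves of Theorem 3.4 follow by adjusting the proofs above.

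**The upper bound.** Run DESCEND, reading set operations and inclusions involving an estimate as referring to its support. Put $w:=\lceil\log M\rceil+1\ge n+1$ and $L:=\lceil\log w\rceil$.

The number of estimates entered the analysis in two places. In Lemma 4.6 we use blocks of the new length $w$, and the union bound becomes $M2^{-w}\le1/2$. As $w\le 2^L$, the expected number of passes is still at most $2^{7L+2}$. For calls of size $m\le25L$ the bound $2^m$ remains valid, since the solutions in a chain have distinct supports. The total is again at most $2^{22\sqrt{nL}}$, and $L=O(\log\log M)$.

**The lower bound.** Let $\lambda:=\log\log M$, so that $\log n\le\lambda\le n$. For $\lambda\le4\log n$ the claim follows from Theorem 3.1. Otherwise take the flexible counter with

$$\beta=\lfloor\lambda/20\rfloor,\qquad h=\Big\lfloor\sqrt{n/(20\beta)}\Big\rfloor\ge1 .$$

Again $ah\le q$. There may now be too many states to use as colors, so we use their *shapes* $(|\pi_h|,\dots,|\pi_1|)$. There are $(b+1)^h\le2^{2\beta h}\le2^{n/10}$ shapes, and Lemma 2.3 applies for large $n$. Name the colors so that $\chi(\emptyset)$ is the shape of $s_0$.

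A solution is a pair $(F,s)$ such that $|F|\le n/2$, $\chi(F)$ is the shape of $s$, and $F$ holds a key of every lock in $R(s)$. Its support is $F$. Solutions are ordered by state and, within a state, by the enumeration of sets. As before, this order is the intersection of two total orders. Distinct comparable states have distinct shapes, so distinct comparable solutions have distinct supports. The number of solutions is at most

$$2^n(b+1)^{bh}\le2^{bn}\le M,$$

because $bn\le2^{\lambda/20+\lambda/4}$.

Start at $(\emptyset,s_0)$, and let $\mathrm{first}(s,G)$ be the first solution with state $s$ and support in $G$. The construction of the oracle and the proof of Proposition 4.2 now apply unchanged. They give $\log t=(\beta-1)h-2=\Omega(\sqrt{n\lambda})$. □

## 5. Discussion.

Among descent algorithms, the bound of [7] is optimal up to the constant in the exponent, and it fails for two objectives. With an additional factor $\sqrt{\log n}$ in the exponent it holds for every partial order.

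The new algorithm relies on transitivity and on a bound for the number of solutions, and neither can be omitted. Suppose first that the improvement relation is only acyclic. List the subsets in random order, and let each be improved only by its successor. Every descent algorithm then needs at least $(2^n-1)/2$ expected queries.

Suppose next that the number of solutions is unrestricted. Take as solutions all nonempty sequences of distinct subsets of $H$ in which each set is preceded by all its proper subsets. The support is the last set, and proper extensions are smaller. Let the oracle append an inclusion-minimal missing subset of $G$, if there is one. Starting from $(\emptyset)$, an algorithm that queries only solutions it has received needs $2^n-1$ queries, even with randomization and backtracking.

Lemma 4.3 depends on the descent restriction. An algorithm that may reject answers can query one estimate many times and wait for a rare key of high level. Our results leave open whether some such algorithm solves all partial AOPs with $e^{O(\sqrt n)}$ expected queries, and whether a second objective costs anything once backtracking is allowed. For descent algorithms, the constants in the exponents remain to be determined. In particular, we do not know whether the constant 2 is optimal for total orders.
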